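# WHEN THE INFORMATION BOUND CAN BE ATTAINED: A TESTING CRITERION FOR LOCALLY UNIFORM EFFICIENCY, WITH A CONVERSE TO THE CONVOLUTION THEOREM

Claude

*Autonomous unpublished manuscript*

AMS Subject Classifications: Primary 62G05, 62G20; Secondary 62C20, 60B12.

Key Words and Phrases: asymptotic efficiency, convolution theorem, Hellinger distance, influence function, mixtures, regular estimators, U-statistics.

## ABSTRACT

We consider i.i.d. observations from a model which is a countable union of Hellinger compact sets, and require convergence to be uniform on each of these sets. For a continuous real parameter with a continuous, nonvanishing efficient influence function, we give a necessary and sufficient condition for the information bound to be attained. Let $H_m(\gamma)$ be the Hellinger distance between the convex hulls of $m$-fold product laws whose parameter values are separated by $\gamma$, small tilts of the model being included. The condition is that $\sup_m H_m(\gamma)/(m\gamma^2)\to\infty$ as $\gamma\to0$.

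For convex models satisfying an openness condition, the tilts can be omitted. In these models we obtain, for continuously differentiable and possibly nonlinear parameters: (i) a parameter with values in any Banach space can be estimated efficiently as soon as it has one uniformly regular estimator; (ii) a real parameter can be estimated efficiently as soon as some estimator has bias $O(n^{-a})$ and standard deviation $O(n^{-c})$ with $c\le1/2$ and $a+c>1$. Examples show that the threshold in (ii) is sharp, and that the results can fail without convexity or without uniformity.

## Outline

0. Introduction
1. Models, Estimators and Separation
2. Attainment Theorems for Real Parameters
3. A Converse to the Convolution Theorem
4. Examples
5. Proofs for Section 1

## 0. Introduction

Van der Vaart and Wellner (1989), cited below as VW, divide the theory of asymptotic efficiency into two questions: which lower bounds hold, and whether estimators exist that reach them. They answer the first for differentiable parameters with values in an arbitrary Banach space. Extending Hájek (1970), they show that the limit of a regular estimator is a Gaussian element $\mathbb Z_0$ plus independent noise $\mathbb W$. The second question is raised by their examples and left open. We study it in two forms.

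**Question 1.** Which property of a model and a parameter decides whether the bound is attained?

**Question 2.** If a regular estimator exists, can its noise $\mathbb W$ be removed?

Finiteness of the bound is well understood; see van der Vaart (1991) and, recently, Pérez-Izquierdo (2026). It does not imply attainability, as Ritov and Bickel (1990) showed. Efficient estimators have been constructed under structural assumptions by Bickel (1982) and Schick (1986). For smooth functionals they have been constructed by Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1996), Robins et al. (2008), and Koltchinskii and Zhilova (2021). The closest general result is due to Klaassen (1987). Given a root-$n$ consistent estimator, he shows that asymptotically linear estimation is equivalent to consistent and $\sqrt n$-unbiased estimation of the influence function. This exchanges one existence problem for another.

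Impossibility is usually proved by exhibiting two mixtures of product measures that are hard to tell apart; see Le Cam (1973), Ritov and Bickel (1990), and Robins et al. (2009). Donoho and Liu (1991) showed how tests between such mixtures determine *rates* of estimation. Further results for linear functionals on convex models are in Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019).

We show that mixtures also decide *exact efficiency*. The observations are i.i.d., the model is a union of Hellinger compact sets, influence functions are continuous, and convergence is uniform on each compact set.

Theorem 2.1 answers question 1 for real parameters with a positive information bound. Its condition is much weaker than one might expect. A regular estimator based on $m$ observations separates parameter values at distance $\gamma$ by a Hellinger distance of order $x=\sqrt m\,\gamma$ when $x$ is small. It turns out that any separation of larger order than $x^2$, for a single $m$ depending on $\gamma$, already implies efficiency. No constant has to be matched, and $m$ may stay bounded.

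Theorems 2.2 and 3.1 answer question 2 affirmatively for the open convex models which we call flat. These include Hölder classes of positive densities, their linearly constrained submodels, and the mixture and missing data models derived from them. The parameter may be nonlinear and Banach valued, and the given regular estimator need not be measurable or have moments.

The proofs use several known devices: tests between convex hulls, Hoeffding's (1948) decomposition, sample splitting, and a successive refinement like that of Donoho and Liu. That averaging over subsamples damps the nonlinear part of a statistic is also known; see Friedman and Hall (2007). The new point is that, under our condition, the averaged test statistic is linear on neighborhoods large enough to contain its own change of sign. This forces its gradient to be proportional to that of the parameter. The construction is an existence proof and is not intended for computation.

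Section 1 contains definitions and five lemmas, which are proved in section 5. Real parameters are treated in section 2, Banach valued parameters in section 3, and examples in section 4.

## 1. Models, Estimators and Separation

### 1.1. Definitions

Let $X_1,X_2,\dots$ be i.i.d. with law $P\in\mathbf P$ on a countably generated measurable space. Write $\mathbb P_n$ for the empirical measure and $\|\cdot\|_P$ for the norm of $L_2(P)$. Densities with respect to a dominating measure $\mu$ are denoted by lower case letters, and $H(P,Q)=\|\sqrt p-\sqrt q\|_\mu$. Throughout,
$$\mathbf P=\bigcup_{k\ge1}\mathbf P_k,\qquad \mathbf P_1\subset\mathbf P_2\subset\cdots\ \text{ nonempty and compact for }H .$$
A function on $\mathbf P$ is called *continuous* if its restriction to each $\mathbf P_k$ is continuous. A *continuous influence function* is a family $g_P\in L_2(P)$, with $Pg_P=0$, such that $P\mapsto g_P\sqrt p$ is continuous into $L_2(\mu)$.

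Until section 3, $\nu:\mathbf P\to R$ is continuous and $g$ is a continuous influence function.

**Definition 1.1.** Measurable statistics $T_n$ are *uniformly linear* with influence function $g$ if, for all $k$ and $\eta>0$,
$$\sup_{P\in\mathbf P_k}P^n\big(\sqrt n\,|T_n-\nu(P)-\mathbb P_ng_P|>\eta\big)\to0 .\tag{1.1}$$
They are *uniformly efficient* if, in addition, $\nu$ is pathwise differentiable and $g_P$ is its efficient influence function.

**Definition 1.2.** Maps $T_n$ are *uniformly regular* if there are tight Borel elements $\mathbb Z_P$ such that
$$\sqrt n\,(T_n-\nu(P_n))\Rightarrow\mathbb Z_P\quad\text{under }P_n^n$$
whenever $P_n\to P$ within one $\mathbf P_k$.

Here $\Rightarrow$ is weak convergence in the sense of Hoffmann-Jørgensen, as in VW. Definition 1.2 applies equally to Banach valued parameters.

**Lemma 1.1.**

A. For each $k$ there are estimators $\hat P_n\in\mathbf P_k$, each with finitely many values, which are Hellinger consistent uniformly on $\mathbf P_k$.

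B. $\sup_{P\in\mathbf P_k}Pg_P^21\{|g_P|>M\}\to0$ as $M\to\infty$. Hence a uniformly linear sequence is uniformly regular, with limit $N(0,Pg_P^2)$.

### 1.2. The separation index

A *tilt* of $P$ is a measurable function $h$ with $|h|\le1$ and $Ph=0$. Put
$$dP_h=(1+h)\,dP,\qquad \nu(P,h)=\nu(P)+P(g_Ph).$$
Given $k$, $A\ge0$ and $\gamma>0$, consider all pairs $(P,h)$ with $P\in\mathbf P_k$ and $\|h\|_P\le A\gamma$. Let $H_m^{k,A}(\gamma)$ be the infimum over $t\in R$ of the Hellinger distance between
$$\operatorname{conv}\{P_h^m:\nu(P,h)\le t\}\quad\text{and}\quad\operatorname{conv}\{P_h^m:\nu(P,h)\ge t+\gamma\}.$$
The distance is taken to be $\sqrt2$ if either set is empty.

**Definition 1.3.** The *separation index* is
$$R_{k,A}(\gamma)=\sup_{m\ge1}\frac{H_m^{k,A}(\gamma)}{m\gamma^2}.$$

For $A=0$ there are no tilts, and the index depends only on $\mathbf P_k$ and $\nu$.

### 1.3. Flat models

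**Definition 1.4.** The model is *flat* if every $\mathbf P_k$ is convex and there are $r_k>0$ such that
$$P+r_k(Q-Q')\in\mathbf P_{k+1}\qquad\text{for all }P,Q,Q'\in\mathbf P_k .$$

An example is $\mathbf P_k=\{p:p\ge1/k,\ \|p\|_{C^s}\le k\}$ on $[0,1]^d$, for any $s>0$. Flatness is preserved by Markov kernels. After empty sets are discarded, it is also preserved by imposing any family of constraints $Pw_i=c_i$ with bounded $w_i$.

In a flat model, $g$ is a *gradient* of $\nu$ if
$$\frac{d}{ds}\,\nu\big(P+s(Q-Q')\big)\Big|_{s=0}=Qg_P-Q'g_P\qquad\text{for all }P,Q,Q'\in\mathbf P .$$
The tangent set at $P$ is the linear space of functions $c(q-q')/p$. The efficient influence function is the gradient that lies in its closure.

**Lemma 1.2.** Let $\mathbf P$ be flat, take $\mu\in\mathbf P_1$, and let $g$ be a continuous gradient.

A. The densities in $\mathbf P_k$ are uniformly bounded away from $0$ and $\infty$, and $P\mapsto g_P$ is continuous into $L_2(\mu)$.

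B. $\nu(P_h)-\nu(P,h)=o(\|h\|_P)$ as $\|h\|_P\to0$, uniformly over $P,P_h\in\mathbf P_k$.

C. The efficient influence function is continuous.

### 1.4. Three tools

**Lemma 1.3.** (A test with controlled variance). Let $\mathbf Q_0,\mathbf Q_1$ be dominated sets of $m$-fold product laws whose convex hulls are at Hellinger distance at least $H>0$. There is a bounded symmetric function $\psi$ such that
$$Q\psi\le0\quad(Q\in\mathbf Q_0),\qquad\qquad Q\psi>0\ \text{ and }\ Q\psi\ge H\operatorname{sd}_Q(\psi)\quad(Q\in\mathbf Q_1).$$

Now let $\psi$ be any bounded symmetric function of $m$ variables, and let $N\ge4m$. Write $U$ for the average of $\psi$ over the $m$-subsets of $X_1,\dots,X_N$. Write $U(x)$ for the average of $\psi(x,\cdot)$ over the $(m-1)$-subsets. Define
$$\hat\psi(x)=mU(x)-(m-1)U,\qquad \dot\psi(x)=m\big(P^{m-1}\psi(x,\cdot)-P^m\psi\big).\tag{1.2}$$
The first of these functions is computed from the data alone.

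**Lemma 1.4.** (Linearization). With $V=\operatorname{Var}_{P^m}\psi$:

A. $|P_h^m\psi-P^m\psi-P(\dot\psi h)|\le m\|h\|_P^2\sqrt V$ for every tilt with $m\|h\|_P^2\le1$.

B. $E(P\hat\psi-P^m\psi)^2\le m^2V/N^2$.

C. $E\|\hat\psi-P\hat\psi-\dot\psi\|_P^2\le2m^2V/N$.

**Lemma 1.5.** Let $D$ be a nonempty, bounded, symmetric, convex subset of $L_2(P)$, and put $|f|_D=\sup_{h\in D}P(fh)$. Then
$$\sup\{P(fh):h\in\sqrt nD,\ \|h\|_P\le1\}=\inf_{f=f_1+f_2}\big(\|f_1\|_P+\sqrt n\,|f_2|_D\big).$$

## 2. Attainment Theorems for Real Parameters

**Theorem 2.1.** (Attainment in general models). Suppose that $\nu$ and $g$ are continuous and that $Pg_P^2>0$ for every $P\in\mathbf P$. Then the following are equivalent:

(i) There is a uniformly linear estimator of $\nu$ with influence function $g$.

(ii) $R_{k,A}(\gamma)\to\infty$ as $\gamma\to0$, for every $k$ and $A$.

When $g$ is the efficient influence function, (ii) is therefore necessary and sufficient for the existence of a uniformly efficient estimator.

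**Theorem 2.2.** (Attainment in flat models). Suppose that $\mathbf P$ is flat and that $\nu$ has a continuous gradient. Then the following are equivalent:

(i) There is a uniformly efficient estimator.

(ii) There is a uniformly regular estimator.

They imply the next condition, and are equivalent to it if the efficient influence function vanishes at no $P\in\mathbf P$:

(iii) $R_{k,0}(\gamma)\to\infty$ as $\gamma\to0$, for every $k$.

**Corollary 2.1.** (Bias times standard deviation). Suppose that $\mathbf P$ is flat and that $\nu$ has a continuous gradient. Suppose that, for each $k$ and all small $\gamma$, some statistic based on $m_\gamma$ observations has absolute bias at most $\gamma$ and standard deviation at most $s_\gamma$ on $\mathbf P_k$, where
$$s_\gamma\ge m_\gamma^{-1/2},\qquad m_\gamma s_\gamma\gamma\to0\quad\text{as }\gamma\to0 .$$
Then there is a uniformly efficient estimator.

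**Remark 2.1.** The corollary applies if, uniformly on each $\mathbf P_k$, some estimator has bias $O(n^{-a})$ and standard deviation $O(n^{-c})$, with $c\le1/2$ and $a+c>1$: take $m_\gamma$ of order $\gamma^{-1/a}$. The exponent $c$ may be negative, so the given estimator need not be consistent.

All three results rest on the following construction.

**Proposition 2.1.** Let $P_0\in\mathbf P_k$, and assume one of the following:

(I) $P_0g_{P_0}^2>0$, and $R_{k,A}(\gamma)\to\infty$ for every $A$.

(II) $\mathbf P$ is flat, $g$ is a gradient, $Q_1g_{P_0}>Q_0g_{P_0}$ for some $Q_0,Q_1\in\mathbf P_k$, and $R_{k+1,0}(\gamma)\to\infty$.

Then there are statistics satisfying (1.1) with $\mathbf P_k$ replaced by a neighborhood $K$ of $P_0$ in $\mathbf P_k$.

**Proof of proposition 2.1.** In case (I), let $D_P$ be the set of tilts of $P$ bounded by $1/2$. Choose a bounded $w$ with $P_0(g_{P_0}w)>0$, and put $w_P=w-Pw$. In case (II), take $\mu\in\mathbf P_1$ and put
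$$D_P=\{\tfrac12r_k(q-q')/p:Q,Q'\in\mathbf P_k\},\qquad w_P=(q_1-q_0)/p .$$

In both cases $D_P$ is symmetric and convex, the elements of $2D_P$ are tilts, and a fixed positive multiple of $w_P$ lies in $D_P$. The function $c(P)=P(g_Pw_P)$ is continuous and positive at $P_0$. Choose $K$ so that $c$ is bounded away from zero on $K$. Put
$$e_P=w_P/c(P),\qquad \sigma=\sup_K\|g_P\|_P .$$
Thus $P(g_Pe_P)=1$. Fix $a\ge1$, and let $A=1+(3a+\sigma+1)\sup_K\|e_P\|_P$.

**(1).** *There are $\eta_n\to0$, $\rho_n\to0$ and $m=m_n\le\rho_nn$ with the following property. For each $t$ there is a bounded symmetric function $\psi=\psi_{n,t}$ of $m$ variables such that, whenever $P\in K$, $h\in2D_P$ and $\|h\|_P\le A/\sqrt n$,*
$$\begin{aligned}
\nu(P,h)\le t-\eta_n/\sqrt n\ &\Longrightarrow\ P_h^m\psi\le0,\\
\nu(P,h)\ge t+\eta_n/\sqrt n\ &\Longrightarrow\ P_h^m\psi>0\ \text{ and }\ \frac mn\operatorname{sd}_{P_h^m}(\psi)\le\rho_nP_h^m\psi .
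\end{aligned}\tag{a}$$

Proof of (1). Fix $\eta>0$ and put $\gamma=\eta/(2\sqrt n)$. Use the index $R_{k,2A/\eta}(\gamma)$ in case (I), and $R_{k+1,0}(\gamma)$ in case (II). Choose $m$ attaining at least half of the supremum, and let $H$ be the corresponding distance. Then $\rho_n=\sqrt2\,m/(nH)\to0$. Also $m\le\rho_nn$, because $H\le\sqrt2$.

Lemma 1.3 now gives (a), with $\eta$ in place of $\eta_n$, for all large $n$. In case (II) we also use that $P_h\in\mathbf P_{k+1}$, and that $\nu(P_h)-\nu(P,h)=o(n^{-1/2})$ uniformly by lemma 1.2.B. Finally let $\eta$ decrease to zero slowly enough.

In steps (2) and (3) we consider pairs $(t,P)$ with $P\in K$ and
$$u=\sqrt n\,(\nu(P)-t)\in[a,3a].$$
All order symbols are uniform over these pairs. Let $N_n(f)$ denote the seminorm of lemma 1.5 for $D=D_P$. Compute $\hat\psi$ by (1.2) from the first $N=\lceil n\sqrt{\rho_n}\rceil$ observations, and compute the estimator $\hat P$ of lemma 1.1 from the same observations. Note that $N\to\infty$, $N/n\to0$ and $m/N\to0$.

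**(2).** *With $\lambda=\sqrt n\,P^m\psi/u>0$ and $f=\hat\psi/\lambda$,*
$$\sqrt n\,Pf=u+o_P(1),\qquad N_n(f-g_P)=o_P(1).\tag{b}$$

Proof of (2). For this step we may divide $\psi$ by $\lambda$. Then $P^m\psi=u/\sqrt n$, and (a) with $h=0$ gives
$$m\sqrt V\le3a\rho_n\sqrt n .\tag{c}$$
By lemma 1.4.A and (c), uniformly over $h\in2\sqrt nD_P$ with $\|h\|_P\le A$,
$$\sqrt n\,P^m_{h/\sqrt n}\psi=u+P(\dot\psi h)+o(1).\tag{d}$$

Let $h\in\sqrt nD_P$ with $\|h\|_P\le1$, and define
$$h^\pm=h-\big(u+P(g_Ph)\mp\eta_n\big)e_P .$$
For large $n$, both $h^+$ and $h^-$ are in the range of (d). Moreover $\nu(P,h^\pm/\sqrt n)=t\pm\eta_n/\sqrt n$. By (a), the left side of (d) is positive at $h^+$ and nonpositive at $h^-$. With $\beta=P(\dot\psi e_P)$, these two inequalities give
$$\big|u+P(\dot\psi h)-\beta\,(u+P(g_Ph))\big|\le\eta_n|\beta|+o(1).$$
The choice $h=0$ shows that $\beta\to1$, since $u\ge1$. The inequality for general $h$ then shows that $N_n(\dot\psi-g_P)\to0$.

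By (c) and lemma 1.4.B–C,
$$nE(P\hat\psi-P^m\psi)^2\le9a^2\rho_n,\qquad E\|\hat\psi-P\hat\psi-\dot\psi\|_P^2\le18a^2\rho_n^{3/2}.$$
Since $N_n$ vanishes on constants and is at most $\|\cdot\|_P$, (b) follows.

**(3).** *There are statistics $T$, depending on $n$ and $t$ but not on $P$, with $\sqrt n\,(T-\nu(P)-\mathbb P_ng_P)=o_P(1)$.*

Proof of (3). Let $\mathbb P'$ be the empirical measure of the last $n-N$ observations. Since $N=o(n)$, it suffices to prove the claim with $\mathbb P'$ in place of $\mathbb P_n$.

In case (I), the choice $h=(s-Ps)/4$ with $s=\operatorname{sign}(f_2-Pf_2)$ shows that $P|f_2-Pf_2|\le4|f_2|_{D_P}$. By lemma 1.5, conditionally on the first $N$ observations,
$$E\sqrt n\,|(\mathbb P'-P)(f-g_P)|\le4N_n(f-g_P)$$
for large $n$. Thus (b) gives
$$\sqrt n\,\mathbb P'f=u+\sqrt n\,\mathbb P'g_P+o_P(1),$$
which is $O_P(1)$. The same decomposition shows that $P|f-Pf-g_P|=o_P(1)$. Since $w$ is bounded,
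$$\hat\lambda=\frac{\mathbb P'\big(\hat\psi\,(w-\mathbb P'w)\big)}{c(\hat P)}=\lambda(1+o_P(1)).$$
Take $T=t+\mathbb P'\hat\psi/\hat\lambda$. Here and below, a quotient with zero denominator is defined to be zero.

In case (II), the seminorm
$$|f|_D=\tfrac12r_k\sup_{Q,Q'\in\mathbf P_k}(Qf-Q'f)$$
does not depend on $P$, and the norms $\|\cdot\|_P$ are uniformly equivalent to $\|\cdot\|_\mu$. By (b), applied in the direction $w_P$,
$$\hat\lambda=(Q_1\hat\psi-Q_0\hat\psi)/c(\hat P)=\lambda(1+o_P(1)).$$
Hence (b) also holds for $\hat f=\hat\psi/\hat\lambda$. By lemma 1.2.A, $\|g_{\hat P}-g_P\|_\mu=o_P(1)$.

Let $\hat f_2$ be the first member of a fixed dense sequence in $L_2(\mu)$ for which
$$\|\hat f-g_{\hat P}-\hat f_2\|_\mu+\sqrt n\,|\hat f_2|_D$$
is within $1/n$ of its infimum. By lemma 1.5 this quantity is $o_P(1)$. Therefore
$$\|\hat f-\hat f_2-g_P\|_P=o_P(1),\qquad\sqrt n\,(P_0-P)\hat f_2=o_P(1).$$
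Together with $\sqrt nP\hat f=u+o_P(1)$, this proves the claim for
$$T=t+\mathbb P'(\hat f-\hat f_2)+P_0\hat f_2 .$$

**(4).** *The knowledge of $t$ can be dispensed with.*

Proof of (4). For rational $s$, let $T^a_{n,s}$ be the statistic of step (3) with $t=s-2a/\sqrt n$, rounded to a multiple of $1/n$. It has the expansion in (3), uniformly over $P\in K$ and $|s-\nu(P)|\le a/\sqrt n$.

Put $a_0=1+12\sigma$. By Chebyshev's inequality there is an $n_0$ such that, for $n\ge n_0$ and $|s-\nu(P)|\le a_0/\sqrt n$,
$$P^n\big(|T^{a_0}_{n,s}-\nu(P)|>a_0/\sqrt{4n}\big)\le1/16 .$$
For the median of $2l+1$ independent copies, this probability is at most $4^{-l}$.

Fix $l$. By lemma 1.1.A, a fixed number of observations gives a rational $s_0$ within $a_0/\sqrt{n_0}$ of $\nu(P)$, with probability at least $1-4^{-l}$. For $j=0,\dots,J-1$, let $s_{j+1}$ be the median of $2(l+J-j)+1$ copies of $T^{a_0}_{4^jn_0,\,s_j}$, each computed from fresh observations. Then
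$$|s_J-\nu(P)|\le a_0/\sqrt{4^Jn_0}$$
with probability at least $1-2\cdot4^{-l}$. At most $C_l4^J$ observations have been used, where $C_l$ does not depend on $J$.

Thus for every $\varepsilon\in(0,1/2)$ there is an $a$ such that, for large $n$, the first $\lfloor\varepsilon n\rfloor$ observations yield a rational $\hat s$ with $|\hat s-\nu(P)|\le a/\sqrt n$ with probability at least $1-\varepsilon$. Apply $T^a_{n-\lfloor\varepsilon n\rfloor,\hat s}$ to the remaining observations. Omitting the first $\lfloor\varepsilon n\rfloor$ observations changes $\sqrt n\,\mathbb P_ng_P$ by a centered variable of variance at most $2\varepsilon\sigma^2$. Let $\varepsilon\to0$ slowly. □

We pass from neighborhoods to the whole model as follows. Suppose that every point of each $\mathbf P_k$ has a neighborhood on which (1.1) can be achieved. Cover $\mathbf P_k$ by finitely many balls whose doubles lie in such neighborhoods. Use the estimator belonging to the first ball that contains $\hat P_n$. This achieves (1.1) on $\mathbf P_k$. Letting $k$ increase slowly with $n$ gives a uniformly linear sequence. We refer to this as *patching*.

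**Proof of theorem 2.1.** Case (I) of the proposition and patching show that (ii) implies (i).

Assume (i), and fix $k$, $A$ and $u\in(0,1]$. Let $m=\lceil4u^2/\gamma^2\rceil$. For $\|h\|_P\le A\gamma$, the second moment of $dP_h^m/dP^m$ is at most $\exp(A^2m\gamma^2)$, which is bounded. Hence the remainder in (1.1) tends to zero under $P_h^m$ as well, uniformly.

We have $P_h\le2P$ and $P_hg_P=\nu(P,h)-\nu(P)$. By lemma 1.1.B and Lindeberg's theorem, the laws of $\sqrt m\,(T_m-\nu(P,h))$ under $P_h^m$ approach, uniformly as $\gamma\to0$, a tight set $\mathbf L$ of centered normal laws. This set does not depend on $u$.

We use only that $\mathbf L$ is tight and that $\int\arctan\,dL=0$ for $L\in\mathbf L$. These properties give a $c_0>0$, independent of $u$, such that
$$\int\arctan(z+u)\,dL(z)\ge c_0u,\qquad\int\arctan(z-u)\,dL(z)\le-c_0u .$$
By monotonicity, $\arctan(\sqrt m\,(T_m-t-\gamma/2))$ has expectation at most $-c_0u+o(1)$ on the first convex hull of section 1.2, and at least $c_0u-o(1)$ on the second. Both bounds are uniform in $t$. The $L_1$ distance is at most twice the Hellinger distance, so $H_m^{k,A}(\gamma)\ge2c_0u/\pi-o(1)$. Therefore
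$$\liminf_{\gamma\to0}R_{k,A}(\gamma)\ge\frac{c_0}{2\pi u}.$$
Let $u\to0$. □

**Proof of theorem 2.2.** By lemma 1.2.C we may take $g$ to be the efficient influence function. Lemma 1.1.B shows that (i) implies (ii).

Assume (ii). All members of $\mathbf P$ are equivalent, so $T_n$ has a measurable cover common to all $P^n$. By lemma 1.2(xiii) of VW, this cover has the same limit laws. We may thus assume that $T_n$ is measurable.

The limit law $L_P$ is continuous in $P$. Indeed, if $P_j\to P$ in $\mathbf P_k$, choose increasing $n_j$ such that the law of the normalized error under $P_j^{n_j}$ is within $1/j$ of $L_{P_j}$, and apply definition 1.2.

Hence the unique root $b(P)$ of $\int\arctan(z-b)\,dL_P(z)=0$ is continuous. The laws of the normalized errors of $T_n-b(\hat P_n)/\sqrt n$ approach, uniformly on $\mathbf P_k$, a tight set of laws $L$ with $\int\arctan\,dL=0$. The last paragraph of the preceding proof, with $A=0$, gives (iii).

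Now assume (iii), and let $g_{P_0}\ne0$. Case (II) of the proposition holds for all large $k$, so (1.1) can be achieved near $P_0$ in every $\mathbf P_k$ containing $P_0$. If $g$ vanishes nowhere, patching gives (i).

It remains to treat, under (ii), a point with $g_{P_0}=0$. We may assume that $\mathbf P$ is not a singleton. Choose a bounded $w$ such that $Pw$ is not constant on $\mathbf P$, and put $\nu_1(P)=\nu(P)+Pw$. This parameter has the continuous gradient $g_P+w-Pw$, and its derivative at $P_0$ is nonzero. It has a uniformly regular estimator: apply $T$ to one half of the sample and average $w$ over the other half. So (iii) holds for $\nu_1$, and case (II) applies to it. Subtracting $\mathbb P_nw$ from the resulting estimator gives (1.1) for $\nu$ near $P_0$. Patching completes the proof. □

**Proof of corollary 2.1.** Let $\ell(x)=1+x+x^2/2$ for $x\ge0$, and $\ell(x)=1/\ell(-x)$ for $x<0$. Then $\ell$ is increasing, and $\ell(x)\le1+x+x^2/2$ for all $x$.

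Let $S$ be the given statistic, and drop the subscript $\gamma$. Put $Y=\gamma(S-t-2\gamma)/(s^2+\gamma^2)$. If $\nu(P)\le t$, then $S-t-2\gamma$ has mean at most $-\gamma$. Shifting this mean up to $-\gamma$ can only increase $E\ell(Y)$, so
$$E_P\,\ell(Y)\le1-\frac{\gamma^2}{2(s^2+\gamma^2)} .$$
The same bound holds for $E_P[1/\ell(Y)]$ if $\nu(P)\ge t+4\gamma$. Both bounds pass to mixtures. By the Cauchy–Schwarz inequality they bound the Hellinger affinity, and so
$$H_m^{k,0}(4\gamma)\ge\frac{\gamma}{s+\gamma},\qquad R_{k,0}(4\gamma)\ge\frac1{16(ms\gamma+m\gamma^2)} .\tag{2.1}$$
Since $m\gamma^2\le(ms\gamma)^2$, condition (iii) of theorem 2.2 holds.

The hypothesis of the corollary, and hence (iii), also holds for $\nu(P)+Pw$ with $w$ bounded. The last two paragraphs of the preceding proof now apply. □

## 3. A Converse to the Convolution Theorem

Let $\mathbf P$ be flat, let $\mathbf B$ be a Banach space, not necessarily separable, and let $\nu:\mathbf P\to\mathbf B$. Pathwise differentiability at $P$ means here that the derivative of $\nu(P+s(Q-Q'))$ at $s=0$ equals $\dot\nu_P((q-q')/p)$, for a continuous linear map $\dot\nu_P$ on the tangent set.

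We use the convolution theorem in the form of corollary 2.1 and remark 2.4 of VW. If $\nu$ is pathwise differentiable at $P$ and has a regular estimator there with tight limit $\mathbb Z_P$, then $\mathbb Z_P$ is distributed as $\mathbb Z_{0,P}+\mathbb W_P$ with independent terms. Here $\mathbb Z_{0,P}$ is tight, centered and Gaussian, and $b^*\mathbb Z_{0,P}$ has variance $\|\dot\nu_P^Tb^*\|_P^2$. Moreover, every closed symmetric convex set has at least as much probability under $\mathbb Z_{0,P}$ as under $\mathbb Z_P$.

**Theorem 3.1.** (Converse convolution theorem). Suppose that:

(i) $\mathbf P$ is flat.

(ii) $\nu$ is pathwise differentiable at every $P$, and $b^*\nu$ has a continuous gradient for each $b^*\in\mathbf B^*$.

(iii) There is a uniformly regular sequence $T_n$.

Then there is a uniformly regular sequence $\hat T_n$ with limit $\mathbb Z_{0,P}$ at every $P\in\mathbf P$.

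**Remark 3.1.** As in VW, estimators here are arbitrary maps. If $b^*T_n$ is measurable for every $b^*$, the proof gives a $\hat T_n$ which differs from $T_n$ by a measurable, finite-dimensional correction.

**Remark 3.2.** Hypothesis (iii) passes to submodels. One uniformly regular estimator in a large model therefore yields efficient estimators in all flat submodels satisfying (ii), whatever their tangent spaces.

**Proof of theorem 3.1.** Fix $k$ and $\varepsilon>0$, and write $Z_n=\sqrt n\,(T_n-\nu(P))$.

By tightness, each $P\in\mathbf P_k$ has a finite-dimensional subspace $F_P$ with $\Pr(d(\mathbb Z_P,F_P)\ge\varepsilon)<\varepsilon$. By uniform regularity and the portmanteau theorem, the same bound holds for $Z_n$ in outer probability, for all large $n$ and throughout a neighborhood of $P$. Compactness gives one finite-dimensional subspace $F$ such that, for large $n$ and all $P\in\mathbf P_k$,
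$$(P^n)^*\big(d(Z_n,F)>\varepsilon\big)\le\varepsilon,\qquad\Pr\big(d(\mathbb Z_{0,P},F)>\varepsilon\big)\le\varepsilon .\tag{a}$$
The second bound follows from the first by passing to the limit and applying the convolution theorem.

Choose $b_1^*,\dots,b_J^*$ of norm one with $\|x\|\le2\max_j|b_j^*x|$ for $x\in F$, and put $\pi=(b_1^*,\dots,b_J^*)$. Give $R^J$ an $\ell_q$ norm $|\cdot|$, with $1<q<\infty$ and $J^{1/q}\le2$. Let $\Lambda y$ be the unique $x\in F$ minimizing $|y-\pi x|$. The map $\Lambda$ is continuous and positively homogeneous. For $x\in F$ we have $\|\Lambda y-x\|\le4|y-\pi x|$. Hence
$$\|\Lambda y-z\|\le4|y-\pi z|+9\,d(z,F)\qquad\text{for all }z\in\mathbf B .\tag{b}$$

By theorem 2.2 there is a vector $S_n$ of uniformly efficient estimators of the coordinates of $\pi\nu$. Define
$$\hat T_n=T_n+\Lambda(S_n-\pi T_n).$$
Put $Y_n=\sqrt n\,(S_n-\pi\nu(P))$ and $\hat Z_n=\sqrt n\,(\hat T_n-\nu(P))$. Apply (b) with $y=Y_n-\pi Z_n$ and $z=\Lambda Y_n-Z_n$ to obtain
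$$\|\hat Z_n-\Lambda Y_n\|\le4|Y_n-\pi\Lambda Y_n|+9\,d(Z_n,F).\tag{c}$$

Along any sequence $P_n\to P$ in $\mathbf P_k$ we have $Y_n\Rightarrow Y=\pi\mathbb Z_{0,P}$. By the definition of $\Lambda$ and by (b),
$$|Y-\pi\Lambda Y|\le2\,d(\mathbb Z_{0,P},F),\qquad\|\Lambda Y-\mathbb Z_{0,P}\|\le9\,d(\mathbb Z_{0,P},F).\tag{d}$$
The law of $\Lambda Y$ is continuous in $P$. Since $\varepsilon$ is arbitrary, (a) and (d) show that the law of $\mathbb Z_{0,P}$ is continuous in $P$ too.

Now (a), (c), (d) and the compactness of $\mathbf P_k$ give, for an absolute constant $C$,
$$\limsup_n\ \sup_{P\in\mathbf P_k}\ \sup_{\phi\in BL_1}\big|E_P^*\phi(\hat Z_n)-E\phi(\mathbb Z_{0,P})\big|\le C\varepsilon .$$
Here $BL_1$ is the set of functions bounded by one and with Lipschitz constant at most one. Take $\varepsilon=1/k$ and let $k$ increase slowly with $n$. The inner supremum then tends to zero uniformly on every $\mathbf P_k$. By corollary 1.5 of VW and the continuity of the limit law, $\hat T_n$ is uniformly regular with limit $\mathbb Z_{0,P}$. □

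## 4. Examples

**Example 4.1.** (Missing marginal data.) Let $(X,Y)$ have a positive density of Hölder smoothness $s>0$ on $[0,1]^2$. With known positive probabilities, and independently of the pair, we observe $(X,Y)$, only $X$, or only $Y$. This is example 4.2 of VW with random sample sizes, restricted to smooth densities.

The model is the image of a flat model under a Markov kernel, so it is flat. Let $\nu\in\ell^\infty([0,1]^2)$ be the joint distribution function. It is a bounded linear function of the density in $L_2$, so hypothesis (ii) of theorem 3.1 holds. The empirical distribution function of the complete pairs is uniformly regular; see van der Vaart and Wellner (1996), section 2.8. Hence the convolution bound is attained in the supremum norm. The same argument applies in any dimension and to any pattern of missing coordinates, provided complete observations have positive probability.

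**Example 4.2.** (The threshold is sharp.) Consider the Hölder model on $[0,1]$ with $0<s<1$. Let $\nu(P)=\int p^2$, so that $g_P=2(p-\nu(P))$. We show that, for large $k$,
$$R_{k,0}(\gamma)\asymp\gamma^{1/(4s)-1}.\tag{4.1}$$

Divide $[0,1]$ into $d$ equal cells. The statistic
$$S=d\cdot1\{X_1\text{ and }X_2\text{ lie in the same cell}\}$$
has bias $O(d^{-2s})$ and standard deviation $O(\sqrt d)$. With $d$ of order $\gamma^{-1/(2s)}$, inequality (2.1) for $m=2$ gives the lower bound in (4.1).

For the upper bound we use the standard mixture. Let $\chi$ be smooth and supported in $(0,1)$, with $\int\chi=0$ and $\int\chi^2=1$. For signs $\tau_j$ and $d=\lfloor\gamma^{-1/(2s)}\rfloor$, put
$$p_\tau(x)=1+\sqrt\gamma\,\sum_{j=0}^{d-1}\tau_j\chi(dx-j).\tag{4.2}$$
For small $\gamma$ these densities lie in one $\mathbf P_k$, and $\nu(P_\tau)=1+\gamma$. Under the uniform law, the density of the average of the $P_\tau^m$ has second moment
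$$E\Big(1+\frac\gamma d\sum_j\tau_j\tau_j'\Big)^m\le\exp\Big(\frac{m^2\gamma^2}{2d}\Big),\tag{4.3}$$
where $\tau,\tau'$ are independent random signs. Hence $H_m^{k,0}(\gamma)\le Cm\gamma/\sqrt d$ for all $m$, which proves (4.1).

By corollary 2.1 and theorem 2.2, a uniformly efficient estimator exists exactly when $s>1/4$. This is the threshold of Bickel and Ritov (1988), obtained here from a statistic of two observations. At $s=1/4$, the U-statistic with kernel $S$ and $d=n$ has bias and standard deviation $O(n^{-1/2})$. So root-$n$ consistency does not imply efficiency, and remark 2.1 fails for $a+c=1$.

**Example 4.3.** (A model that is not convex.) Let $X$ have a density $p$ in the Hölder model with $s=1/4$. Let $Y$ be an independent Bernoulli variable with mean $\theta=1/(1+\int p^2)$. The sample mean of $Y$ is a uniformly regular estimator of $\theta$.

Two gradients of $\theta$ are $g_1=Y-\theta$ and $g_2=-2\theta^2(p(X)-\int p^2)$. The efficient influence function is
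$$\frac{\|g_2\|^2g_1+\|g_1\|^2g_2}{\|g_1\|^2+\|g_2\|^2}.$$
It is continuous, and it vanishes at $p=1$.

Take (4.2) with $\gamma=n^{-1/2}$. By (4.3), the mixture of the corresponding laws of the $n$ pairs is contiguous to their law under $p=1$. Under this mixture, a uniformly efficient estimator would be within $o_P(n^{-1/2})$ of both $1/2$ and $1/(2+n^{-1/2})$. This is impossible. So flatness cannot simply be removed from theorem 2.2.

**Example 4.4.** (Pointwise hypotheses do not suffice.) Let $\Pi_j$ be the projection on the Haar functions of level $j$ on $[0,1]$, and put $\|p\|_*^2=\sum_j2^{j/2}\|\Pi_jp\|_2^2$. The sets
$$\mathbf P_k=\{p:1/k\le p\le k,\ \|p\|_*\le k\}$$
form a flat model. Again let $\nu(P)=\int p^2$.

Use the U-statistic of example 4.2, with $d$ a power of two in $(\varepsilon n/2,\varepsilon n]$. At every $P$ its bias is $o(n^{-1/2})$, and its variance is at most $(Pg_P^2+2\varepsilon\nu(P)+o(1))/n$. Thus the bound can be approached as closely as we wish. Nevertheless, no estimator is asymptotically linear with influence function $g_P$ at every $P$, even pointwise.

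Suppose that $T_n$ were such an estimator. Let $p$ be a dyadic step density with $1/2<p<2$. Perturb $p$ as in (4.2), now with $\chi$ the Haar function, $d$ a large power of two, $n=Md$ for a fixed integer $M$, and $\gamma=2/\sqrt n$. Then
$$\nu(P_\tau)=\nu(P)+2/\sqrt n,\qquad P_\tau g_P=0,\qquad\|p_\tau-p\|_*^2=2/\sqrt M .$$
The calculation in (4.3) bounds the second moment of the mixture likelihood ratio by $e^{8M}$. By contiguity, $\sqrt n\,(T_n-\nu(P)-\mathbb P_ng_P)\to0$ under the mixture as $d\to\infty$. Hence, for large $d$ and some $\tau$,
$$P_\tau^n\big(\sqrt n\,|T_n-\nu(P_\tau)-\mathbb P_ng_{P_\tau}|>1\big)>1/2 .\tag{4.4}$$

For this $n$, inequality (4.4) persists under small uniform changes of the density. Repeat the construction starting from $p_\tau$, choosing first $M$ and then $d$ large at each stage. The perturbations can be made summable in both $\|\cdot\|_*$ and the supremum norm, and so small that all earlier inequalities (4.4) hold in the limit. The limit density lies in $\mathbf P$ and satisfies (4.4) for infinitely many $n$. This is a contradiction.

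## 5. Proofs for Section 1

**Proof of lemma 1.1.** For A, apply the minimum distance estimator of Yatracos (1985) to a finite $\varepsilon$-net of $\mathbf P_k$ in $L_1$. Its $L_1$ error is at most $3\varepsilon+o_P(1)$, uniformly. Let $\varepsilon\to0$ slowly.

For B, let $P_j\to P$ in $\mathbf P_k$ and $M_j\to\infty$. Then $g_{P_j}^2p_j\to g_P^2p$ in $L_1(\mu)$. The sets $\{|g_{P_j}|>M_j\}$ have $P_j$-probability tending to zero, and therefore $P$-probability tending to zero. Hence $P_jg_{P_j}^21\{|g_{P_j}|>M_j\}\to0$. Compactness gives the first assertion, and Lindeberg's theorem gives the second. □

**Proof of lemma 1.2.** Since $P+r_k(P-Q)$ is a probability measure, $q\le(1+1/r_k)p$ for all $P,Q\in\mathbf P_k$. This gives the bounds in A. Along a convergent sequence in $\mathbf P_k$, the functions $p^{-1/2}$ converge boundedly in $\mu$-measure. So continuity of $g_P\sqrt p$ implies that of $g_P$.

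For B, write
$$\nu(P_h)-\nu(P,h)=\int_0^1P\big((g_{P_{sh}}-g_P)h\big)\,ds .$$
Now use $H(P_{sh},P)\le\|h\|_P$ and the uniform continuity of $g$ on $\mathbf P_k$.

For C, let $\Pi$ be the orthogonal projection of $L_2(\mu)$ on the closed span $\mathbf H$ of the differences $q-q'$. The efficient influence function is $\Delta_P/p$, where $\Delta_P\in\mathbf H$ solves $\Pi(\Delta_P/p)=\Pi g_P$. For $P\in\mathbf P_k$, the operators $\Delta\mapsto\Pi(\Delta/p)$ on $\mathbf H$ are uniformly bounded, uniformly positive definite, and strongly continuous in $P$. Their inverses are therefore uniformly bounded and strongly continuous. This proves C. □

**Proof of lemma 1.3.** If one of the sets is empty, take $\psi$ constant. Otherwise, for $M_i\in\operatorname{conv}\mathbf Q_i$ and $|\phi|\le1$, put
$$J(\phi;M_0,M_1)=M_1(\phi-\phi^2/2)-M_0(\phi+\phi^2/2).$$
In terms of densities, the maximum over $\phi$ is attained at $(m_1-m_0)/(m_1+m_0)$. It equals
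$$\frac12\int\frac{(m_1-m_0)^2}{m_1+m_0}\ge\frac{H^2}2 .$$
The function $J$ is affine in $(M_0,M_1)$. It is concave and upper semicontinuous in $\phi$ on the weak-star compact unit ball of $L_\infty$. By the minimax theorem of Fan (1953), a single $\phi$ has $J\ge H^2/2$ for all $M_0,M_1$. By concavity we may average $\phi$ over permutations of its arguments.

Put $\psi=\phi-\sup_{Q\in\mathbf Q_0}Q(\phi+\phi^2/2)$. Then $Q\psi\le0$ on $\mathbf Q_0$. On $\mathbf Q_1$,
$$Q\psi\ge\tfrac12(H^2+Q\phi^2)\ge H\operatorname{sd}_Q(\psi).\qquad\square$$

**Proof of lemma 1.4.** Write the Hoeffding decomposition under $P$ as $\psi=\sum_{I\subset\{1,\dots,m\}}\psi_{|I|}(x_I)$. Put $V_d=\binom md\|\psi_d\|_{P^d}^2$. Then $V=\sum_{d\ge1}V_d$ and $\dot\psi=m\psi_1$.

The difference in A equals $\sum_{d\ge2}\binom mdP^d(\psi_dh^{\otimes d})$. By the Cauchy–Schwarz inequality its square is at most
$$V\sum_{d\ge2}\frac{(m\|h\|_P^2)^d}{d!}\le V(m\|h\|_P^2)^2 .$$

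Let $U_N$ denote averaging over subsets of $X_1,\dots,X_N$ of the appropriate size. Substitution in (1.2) gives
$$P\hat\psi=\sum_{d\ge0}(1-d)\binom mdU_N\psi_d,\qquad\hat\psi(x)-P\hat\psi=\sum_{d\ge1}d\binom mdU_N\psi_d(x,\cdot).$$
The terms in each sum are orthogonal, and $E(U_N\psi_d)^2=\|\psi_d\|^2/\binom Nd$. Since $\binom md/\binom Nd\le(m/N)^d$, the left sides of B and C are at most
$$\sum_{d\ge2}(d-1)^2\Big(\frac mN\Big)^dV_d\qquad\text{and}\qquad m\sum_{d\ge2}d\Big(\frac mN\Big)^{d-1}V_d .$$
For $m/N\le1/4$, the coefficient of $V_d$ in each sum is largest at $d=2$. □

**Proof of lemma 1.5.** The right side is a continuous seminorm. A functional $f\mapsto P(fh)$ is dominated by it exactly when $\|h\|_P\le1$ and $h$ lies in the closure of $\sqrt nD$. By the Hahn–Banach theorem, the seminorm is the supremum of these functionals. Finally, if $h_j\in\sqrt nD$ converge to such an $h$, then so do the elements $h_j/(1\vee\|h_j\|_P)$ of $\sqrt nD$. The closure can therefore be omitted. □

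## BIBLIOGRAPHY

Bickel, P. J. (1982). "On adaptive estimation," *Ann. Statist.*, vol. 10, pp. 647–671.

Bickel, P. J. and Ritov, Y. (1988). "Estimating integrated squared density derivatives: sharp best order of convergence estimates," *Sankhyā A*, vol. 50, pp. 381–393.

Birgé, L. and Massart, P. (1995). "Estimation of integral functionals of a density," *Ann. Statist.*, vol. 23, pp. 11–29.

Donoho, D. L. and Liu, R. C. (1991). "Geometrizing rates of convergence, II and III," *Ann. Statist.*, vol. 19, pp. 633–701.

Fan, K. (1953). "Minimax theorems," *Proc. Nat. Acad. Sci. U.S.A.*, vol. 39, pp. 42–47.

Friedman, J. H. and Hall, P. (2007). "On bagging and nonlinear estimation," *J. Statist. Plann. Inference*, vol. 137, pp. 669–683.

Hájek, J. (1970). "A characterization of limiting distributions of regular estimates," *Z. Wahrsch. verw. Gebiete*, vol. 14, pp. 323–330.

Hoeffding, W. (1948). "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, pp. 293–325.

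Juditsky, A. and Nemirovski, A. (2009). "Nonparametric estimation by convex programming," *Ann. Statist.*, vol. 37, pp. 2278–2300.

Klaassen, C. A. J. (1987). "Consistent estimation of the influence function of locally asymptotically linear estimators," *Ann. Statist.*, vol. 15, pp. 1548–1562.

Koltchinskii, V. and Zhilova, M. (2021). "Efficient estimation of smooth functionals in Gaussian shift models," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 57, pp. 351–386.

Laurent, B. (1996). "Efficient estimation of integral functionals of a density," *Ann. Statist.*, vol. 24, pp. 659–681.

Le Cam, L. (1973). "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, pp. 38–53.

Pérez-Izquierdo, T. (2026). "Semiparametric Fisher information in models parametrized by a normed space," arXiv:2604.00655.

Polyanskiy, Y. and Wu, Y. (2019). "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

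Ritov, Y. and Bickel, P. J. (1990). "Achieving information bounds in non and semiparametric models," *Ann. Statist.*, vol. 18, pp. 925–938.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. W. (2008). "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, vol. 2, pp. 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. W. (2009). "Semiparametric minimax rates," *Electron. J. Statist.*, vol. 3, pp. 1305–1321.

Schick, A. (1986). "On asymptotically efficient estimation in semiparametric models," *Ann. Statist.*, vol. 14, pp. 1139–1151.

Vaart, A. W. van der (1991). "On differentiable functionals," *Ann. Statist.*, vol. 19, pp. 178–204.

Vaart, A. W. van der and Wellner, J. A. (1989). "Prohorov and continuous mapping theorems in the Hoffmann-Jørgensen weak convergence theory, with applications to convolution and asymptotic minimax theorems," Technical report.

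Vaart, A. W. van der and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.

Yatracos, Y. G. (1985). "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, vol. 13, pp. 768–774.
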